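# Dimension-free Error Bounds and the Exact Cost of Over-parameterization in Identification of ARX Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** Ordinary least squares (OLS) is known to recover a stable ARX model from one length-$T$ trajectory even when the fitted orders $\bar n_\alpha,\bar n_\beta$ exceed the true ones. Existing finite-sample bounds, however, grow with $\bar n=\bar n_\alpha+\bar n_\beta$, even for a single coefficient. We determine what the redundant lags actually cost. Once $T$ is of order $\bar n\log\bar n$, the error in any fixed direction is, up to smaller terms, a fluctuation of size $1/\sqrt T$ with the classical variance, plus an explicit bias proportional to $(\bar n_\alpha^2-\bar n_\beta^2)_+/T^2$. Thus the error of each coefficient has no dimension factor when $\bar n_\beta\ge\bar n_\alpha$. The bias is present in every model that has an input: OLS keeps its classical normal limit if and only if $(\bar n_\alpha^2-\bar n_\beta^2)_+=o(T^{3/2})$. In particular, the harm done by redundant output lags is removed by adding redundant input lags.

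## I. Introduction

The orders of an AutoRegressive eXogenous (ARX) model are rarely known, so it is common to fit more lags than necessary. Du, Liu, Weitze and Ozay [1] proved that unregularized OLS then still converges to the low-order parameter, a property they named *self-regularization*. For a fixed stable system, their Theorem 1 requires $T$ of order $\bar n^2\log^2(T/\delta)$ and gives, with probability $1-\delta$,

$$\|\hat\theta-\theta\|=\mathcal O\Big(\sqrt{\bar n(\bar n+\log T)/T}\,\log(T/\delta)\Big).$$

Other norm bounds are available for ARX and long autoregressive models [2]–[4], and sharp ones for fully observed systems [5], [6].

A norm bound must grow with $\bar n$. It therefore cannot tell whether redundant lags damage the coefficients one cares about, or how fast each redundant coefficient vanishes. The closest finite-sample result on this question is [7], which treats linear functionals in AR models but retains a factor $\sqrt{\bar n}$. Classical limit theory requires slowly growing orders, such as $\bar n^3=o(T)$ in [8], [9]; see [10] for ARX models. There is a real obstacle: in time series regressions with feedback, $\bar n$ regressors can cause a bias of order $\bar n/T$ [11], which overtakes the fluctuations at $\bar n\approx\sqrt T$.

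**Contributions:** For the stable Gaussian model of [1], and $T$ at least a system constant times $\bar n\log\bar n\,\log(4/\delta)$, we bound the error of every fixed unit linear functional by

- $\mathcal O(\sqrt{\log(4/\delta)/T})$, if $\bar n_\beta\ge\bar n_\alpha$;
- $\mathcal O(\sqrt{\log(4/\delta)/T}+(\bar n_\alpha^2-\bar n_\beta^2)/T^2)$, if $\bar n_\beta<\bar n_\alpha$.

We identify the leading variance and the leading bias exactly, so neither term can be improved. This gives a necessary and sufficient condition on the two orders for the classical normal limit. To our knowledge, the bias formula and this threshold are new. The bias differs from the $1/T$ bias of fixed-order autoregressions [12].

Isolating a leading martingale term is classical, and is done at finite samples in [6]. Our moment computation attaches linear equations to pairings, as in the study of random Toeplitz matrices [13].

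**Organization:** Section II fixes the setting, and Section III explains the effect in an example. Section IV states and proves the finite-sample theorem. Section V derives the sharp threshold.

## II. Preliminaries

We write $x\lesssim y$ or $x=O(y)$ if $|x|\le Cy$. The constant $C$ is absolute and may change between lines. The norm $\|\cdot\|$ is the Euclidean, Hilbert or operator norm, and $\|X\|_{(r)}=(\mathbb E|X|^r)^{1/r}$. For a polynomial, $\|\cdot\|_\infty$ is its maximum modulus on the unit circle. The lag operator is $L$, and $x_+=\max(x,0)$.

### A. ARX Basics

Consider

$$y_t=\sum_{i=1}^{n_\alpha}\alpha_iy_{t-i}+\sum_{i=1}^{n_\beta}\beta_iu_{t-i}+\eta_{t-1},\tag{1}$$

where all $u_t\sim\mathcal N(0,\sigma_u^2)$ and $\eta_t\sim\mathcal N(0,\sigma_\eta^2)$ are independent and $\sigma_u,\sigma_\eta>0$. The last coefficient in each nonempty sum is nonzero. Put

$$n=\max(n_\alpha,n_\beta,1),\qquad a(z)=1-\sum_i\alpha_iz^i,\qquad b(z)=\sum_i\beta_iz^i.$$

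By the Fejér–Riesz theorem, there is a real polynomial $s$ of degree at most $n$, with no zeros in $|z|\le1$, such that

$$s(z)s(1/z)=\sigma_\eta^2+\sigma_u^2b(z)b(1/z).$$

Let $\rho^\star$ and $\rho_s$ be the largest moduli of the reciprocal zeros of $a$ and $s$, taken as $0$ for a constant polynomial. We always have $\rho_s<1$.

### B. Over-parameterized OLS Estimator

Choose $\bar n_\alpha\ge n_\alpha$ and $\bar n_\beta\ge n_\beta$. Let $\bar n=\bar n_\alpha+\bar n_\beta\ge1$ and $\bar m=\max(\bar n_\alpha,\bar n_\beta)$. The system starts from rest: all signals vanish before $t_0=1-\bar m$. Define

$$\mathbf z_t=[y_{t-1},\dots,y_{t-\bar n_\alpha},u_{t-1},\dots,u_{t-\bar n_\beta}]^\top .$$

Let $\mathbf Z$ and $\mathbf Y$ stack $\mathbf z_t^\top$ and $y_t$ for $1\le t\le T$. The estimator is $\hat\theta=(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top\mathbf Y$, and $\theta$ is the true parameter padded with zeros.

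## III. An Illustrative Example

This section gives intuition only. Its conclusions follow from Theorem 2.

Let $y_t=u_{t-1}+\eta_{t-1}$ with unit variances, and fit $\bar n_\beta=1$ and $\bar n_\alpha=xT$ for a small $x$. The white sequence $y_t'=u_{t-1}-\eta_{t-1}$ is independent of $y$, and $u_{t-1}=(y_t+y'_t)/2$. Hence $\hat\beta_1\approx2r/(r+r')$, where $r$ and $r'$ are the fractions of the energies of $y$ and $y'$ left after regression on the output lags.

Independence gives $r'\approx1-x$. A sequence regressed on its *own* lags behaves differently at second order, and $r\approx1-x+x^2/2$. Related empirical formulas for residual variances appear in [14]. The first-order terms cancel, leaving $\hat\beta_1\approx1+x^2/4$.

With $\bar n_\alpha=\lfloor T^{0.9}\rfloor$, the error of $\hat\beta_1$ is therefore about $T^{-0.2}/4$. Raising $\bar n_\beta$ to $\bar n_\alpha$ doubles the number of parameters, yet reduces this error to order $T^{-1/2}$.

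## IV. Finite-sample Case

**Assumption 1:** $\rho^\star<1$.

Extend $u$ and $\eta$ to two-sided i.i.d. sequences. Let $y_t^\circ$ and $\mathbf z^\circ_t$ be the resulting stationary output and regressor. Table I collects the notation. The variable $\tilde\eta_t$ is the Wiener estimate of $\eta_{t-1}$ from the entire output sequence.

**TABLE I: Notations**

| Symbol | Definition |
|---|---|
| $\rho$ | $\rho^\star$ if $\bar n_\alpha\le\bar n_\beta$; $\max(\rho^\star,\rho_s)$ otherwise |
| $\kappa,\ D$ | $\kappa=n/(1-\rho)$, $\ D=\bar n+\kappa$ |
| $\ell,\ \varepsilon$ | $\ell=\log(4/\delta)$, $\ \varepsilon=\sqrt{\kappa D\ell\log (D)/T}$ |
| $\Sigma,\ \Omega$ | $\Sigma=\mathbb E[\mathbf z_t^\circ\mathbf z_t^{\circ\top}]$, $\ \Omega=\sigma_\eta^2\Sigma^{-1}$ |
| $\Lambda^2$ | $\lVert a\rVert_\infty^2+\lVert b\rVert_\infty^2+\sigma_\eta^2/\sigma_u^2$ |
| $S(z)$ | $\sigma_\eta^2/(s(z)s(1/z))=\sum_{j\in\mathbb Z}S_jz^j$ |
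| $\tilde\eta_t$ | $S(L)a(L)y^\circ_t$ |
| $\mathbf g$ | $T^{-1}\Sigma^{-1}\sum_{t=1}^T\mathbf z_t^\circ\eta_{t-1}$ |
| $\mathbf d$ | $\Sigma^{-1}\mathbb E[\mathbf z_t^\circ\tilde\eta_t]$ |
| $\gamma$ | $(\bar n_\alpha^2-\bar n_\beta^2)_+/(2T^2)$ |

**Theorem 1 (OLS Error — Single Trajectory):** There are absolute constants $c_0,C>0$ with the following property. Suppose Assumption 1 holds, $\delta\in(0,1)$ and $\varepsilon\le c_0$. For any fixed matrix $\mathbf R$ with $\bar n$ columns and any fixed $\mathbf v\in\mathbb R^{\bar n}$, each of the following holds with probability at least $1-\delta$:

$$\|\mathbf R(\hat\theta-\theta-\mathbf g-\gamma\mathbf d)\|\le C\varepsilon\Big(\|\mathbf R\Omega^{1/2}\|_F\sqrt{\ell/T}+\|\mathbf R\Omega^{1/2}\|\,\gamma\Big),\tag{2}$$

$$|\mathbf v^\top(\hat\theta-\theta-\gamma\mathbf d)|\le\sqrt{\mathbf v^\top\Omega\mathbf v}\,\Big((1+C\varepsilon)\sqrt{2\ell/T}+C\varepsilon\gamma\Big),\tag{3}$$

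$$\|\hat\theta-\theta\|\le C\Lambda\sqrt{(\bar n+\ell)/T}.\tag{4}$$

Bound (4) is the direct counterpart of [1, Theorem 1], and its rate is the familiar one from [5]. The main content is (2) and (3). The next proposition shows that their constants hide no dependence on the fitted orders, and it computes the bias.

**Proposition 1:** Under Assumption 1:

1. $\Sigma\succ0$, $\|\Omega\|\le\Lambda^2$, and $|\mathbf v^\top\mathbf d|\le\sqrt{\mathbf v^\top\Omega\mathbf v}$.
2. Let $\mathbf d^\infty$ have as output entries the coefficients of $z,\dots,z^{\bar n_\alpha}$ in $a(z)\sum_{j\ge1}S_jz^j$, and as $j$th input entry $\sum_{i=j}^{n_\beta}S_{i-j}\beta_i$. Then $\|\mathbf d-\mathbf d^\infty\|\to0$ as $\bar n_\alpha\to\infty$, uniformly in $\bar n_\beta$.

*Proof:* Put $e_t=\eta_{t-1}/\sigma_\eta$ and $\bar u_t=u_t/\sigma_u$. A combination $A(L)y_0^\circ+B(L)u_0$ of the regressors equals $f^e(L)e_0+f^u(L)\bar u_0$, where

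$$f^e=\sigma_\eta A/a,\qquad f^u=\sigma_u(Ab+Ba)/a.\tag{5}$$

Thus $\sigma_\eta A=af^e$ and $\sigma_\eta B=(\sigma_\eta/\sigma_u)f^u-bf^e$. By Parseval's identity and Cauchy–Schwarz, the coefficient sequences satisfy

$$\sigma_\eta^2(\|A\|^2+\|B\|^2)\le\Lambda^2(\|f^e\|^2+\|f^u\|^2).$$

This proves the first two claims. The third holds because $\mathbf d^\top\Sigma\mathbf d\le\mathbb E\tilde\eta_0^2=\sigma_\eta^2S_0\le\sigma_\eta^2$.

For part 2, let $[\cdot]_{>0}$ retain the positive powers of $z$. We have $\tilde\eta_0=S(L)(\sigma_\eta e_0+b(L)u_0)$. Its projection onto the closed span of $\{e_t,u_t:t<0\}$ is

$$\big(a[S]_{>0}\big)(L)\,y_0^\circ+\big([Sb]_{>0}-[S]_{>0}b\big)(L)\,u_0 .$$

This is $\mathbf d^{\infty\top}\mathbf z_0^\circ$ plus a tail involving output lags beyond $\bar n_\alpha$. The variance of that tail tends to zero. By part 1, so does its regression coefficient on $\mathbf z_0^\circ$. ∎

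**Corollary 1 (Entrywise Self-regularization):** Suppose the conditions of Theorem 1 hold with $\delta/\bar n$ in place of $\delta$. Then, with probability at least $1-\delta$,

$$\max_j|\hat\theta_j-\theta_j|\le\tau:=2\Lambda\Big(\sqrt{\log(4\bar n/\delta)/T}+\gamma\Big).$$

On this event, zeroing the entries with $|\hat\theta_j|\le\tau$ gives Euclidean error at most $2\tau\sqrt{n_\alpha+n_\beta}$. It recovers the support and both true orders if all nonzero $|\theta_j|$ exceed $2\tau$.

*Proof:* Take $c_0$ small enough that $(1+Cc_0)\sqrt2\le2$. Apply (3) and Proposition 1 to each coordinate and take a union bound. Thresholding then zeroes every redundant entry and moves each other entry by at most $\tau$. ∎

### A. Special Cases

**Enough Input Lags:** If $\bar n_\beta\ge\bar n_\alpha$, then $\gamma=0$. The user can enforce this without knowing the system. The condition on $T$ is then independent of $\sigma_u$ and $\sigma_\eta$, and $\Lambda$ stays bounded as $\sigma_\eta\to0$.

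**AR Case:** If $n_\beta=0$, then $\tilde\eta_t=\eta_{t-1}$ and $\mathbf d=0$. The bias is thus specific to models with an input.

**FIR Case:** In Section III we have $S=1/2$, so the bias of $\hat\beta_1$ is $(\bar n_\alpha^2-\bar n_\beta^2)_+/(4T^2)$ to leading order.

### B. Proof of Theorem 1

We first show that, up to $O(n)$ dimensions, the regressors are lags of two independent white sequences. We then expand OLS on those lags in a Neumann series and control all its terms. Finally, we restore the missing dimensions and the initial condition.

**Whitening:** We distinguish Case A, $\bar n_\alpha\le\bar n_\beta$, from Case B, $\bar n_\alpha>\bar n_\beta$.

In Case A, put $(\xi^1,\xi^2)=(e,\bar u)$ and $(p_1,p_2)=(\bar n_\alpha,\bar n_\beta)$. In Case B, put $(p_1,p_2)=(\bar n_\alpha,(\bar n_\beta-n)_+)$ and

$$\begin{bmatrix}\xi^1\\ \xi^2\end{bmatrix}=U(L)\begin{bmatrix}e\\ \bar u\end{bmatrix},\qquad U(z)=\frac1{s(z)}\begin{bmatrix}\sigma_\eta&\sigma_ub(z)\\-\sigma_uz^nb(1/z)&\sigma_\eta z^n\end{bmatrix}.$$

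The filter $U$ is causal and is unitary on the unit circle, with inverse $U(1/z)^\top$. So in both cases the $\xi_t^i$ are i.i.d. standard Gaussians. In Case B,

$$s(L)\xi^1=a(L)y^\circ,\qquad e_t=\frac{\sigma_\eta\xi_t^1-\sigma_uL^{-n}b(L)\xi_t^2}{s(L^{-1})}.\tag{6}$$

Call $x=(j,i)\in\mathbb Z\times\{1,2\}$ a *site* with lag $j$ and channel $i$, and identify it with $\xi^i_{-j}$. The sites form an orthonormal basis of a Hilbert space of Gaussian variables. For an element $f$, write $f(x)$ for its coefficients, $\|f\|_1$ for their absolute sum, and $f_t$ for its shift by $t$ time steps. Abbreviate $e_0$ to $e$.

Let $\mathcal K$ be the span of the entries of $\mathbf z_0^\circ$, and let $\mathcal K_0$ be the span of

$$J=\{(j,i):1\le j\le p_i,\ i=1,2\}.$$

Let $P$, $P_0$ and $Q$ be the orthogonal projections onto $\mathcal K$, $\mathcal K_0$ and channel 1. Elements of $\mathcal V_0=\mathcal K+\mathcal K_0$ depend only on $\{e_t,u_t:t<0\}$, so $e\perp\mathcal V_0$. Put $\mathcal V=\mathcal V_0+\mathbb Re$.

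**Lemma 1:** Let $a_1,a_2$ be real polynomials, each of the form $\prod_{i=1}^n(1-\lambda_iz)$ with $|\lambda_i|\le\rho$. Let $w$ be a real Laurent polynomial with exponents in $[-N,N]$, where $N\ge\kappa$. Put $q=1+1/(2N)$. Then the coefficients of $h(z)=w(z)/(a_1(z)a_2(1/z))$ on the unit circle satisfy

$$\sum_jq^{2|j|}h_j^2\lesssim\sum_jh_j^2,\qquad\text{and hence}\qquad\|h\|_1\lesssim\sqrt N\|h\|.$$

*Proof:* Let $\Phi(z)=\prod_i(z-\bar\lambda_i)/(1-\lambda_iz)$, using the $\lambda_i$ of $a_1$. On $|z|=q$,

$$|1-\lambda_iz|\ge(1-\rho)/2,\qquad |z-\bar\lambda_i|\le|1-\lambda_iz|+2(q-1).$$

So $|\Phi|\le(1+2/n)^n\le\exp(2)$ there.

The function $z^{-\lfloor N\rfloor}h/\Phi$ is analytic on $|z|\ge1$, including infinity, and has modulus $|h|$ on $|z|=1$. Its mean square on $|z|=q$ is therefore at most $\|h\|^2$. Since $q^{2N}\le\exp(1)$, we get $\sum_j q^{2j}h_j^2\lesssim\|h\|^2$. Apply the same argument to $h(1/z)$. The bound on $\|h\|_1$ follows by Cauchy–Schwarz. ∎

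**Lemma 2:**

1. Every $f\in\mathcal V$ satisfies $\sum_{j,i}(1+\frac1{2D})^{2|j|}f(j,i)^2\lesssim\|f\|^2$ and $\|f\|_1\lesssim\sqrt D\|f\|$.
2. The element $e$ is supported on lags $j\le0$, with $\|e\|_1\lesssim\sqrt\kappa$ and $\sum_{j,i} j^2e(j,i)^2\lesssim\kappa^2$.
3. $\|P-P_0\|_F^2\le6n$.

*Proof:* By (5) and the formula for $U^{-1}$, each channel of $f\in\mathcal V$ has a generating function with denominator $a(z)s(1/z)$ and numerator exponents in $[-n,\bar m+n]$. The factor $s$ is absent in Case A. Lemma 1 with $N=D$ gives part 1.

Part 2 is trivial in Case A. In Case B, use (6) and Lemma 1 with $N=\kappa$.

For part 3, equation (1) shows that $e_{-j}\in\mathcal K$ for $1\le j\le\min(\bar n_\alpha,\bar n_\beta)-n$. In Case A this gives $\dim(\mathcal K\cap\mathcal K_0)\ge\bar n-n$. In Case B, both spaces contain the linearly independent elements

$$s(L)\xi^1_{-j}\quad(1\le j\le\bar n_\alpha-n),\qquad s(L)\xi^2_{-j}\quad(1\le j\le\bar n_\beta-2n).$$

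The intersection thus has dimension at least $\bar n-3n$, while each space has dimension at most $\bar n$. So $P-P_0$ has rank at most $6n$, and its norm is at most 1. ∎

**Moment Comparison:** Define the bilinear form

$$W(f,f')=\frac1T\sum_{t=1}^Tf_tf'_t-\langle f,f'\rangle,$$

and let $W$ also denote the associated symmetric operator on $\mathcal V$. By Lemma 2, we can fix an integer $m$ with $2\lceil D\rceil\le m\lesssim D$ such that $\|f\|_1\le\sqrt m\|f\|$ on $\mathcal V$. Put

$$\nu=\lfloor T/m\rfloor,\qquad\mu_N=2^N\,\mathbb E(\chi_\nu^2/\nu-1)^N.$$

Standard chi-square moment bounds give

$$\mu_3=64/\nu^2,\qquad\mu_N\le(CN/\nu)^{N/2}\quad(N\le\nu).\tag{7}$$

For a finite set $J'$ of sites, define

$$F_k(f,f')=\sum_{x_1,\dots,x_{k-1}\in J'}W(f,x_1)W(x_1,x_2)\cdots W(x_{k-1},f'),\qquad M_k=\mathbb EF_k.$$

**Lemma 3:** Suppose the set $I$ of lags occurring in $J'$ has at most $m$ elements. Let $x,x'$ be sites.

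(a) $0\le M_k(x,x)\le\mu_k$, and $0\le M_k(x,x')\le\mu_k/m$ if $x\ne x'$.

(b) Suppose the lag of $x$ is not in $I$. The terms of $M_k(x,x)$ are nonnegative, and those in which a given site occurs among $x_1,\dots,x_{k-1}$ sum to at most $k\mu_k/m$.

(c) If $\|f\|\le1$, $\|f\|_1\le\sqrt m$ and $r$ is even, then

$$\mathbb E\big(F_k(f,x')-M_k(f,x')\big)^r\le m^{-r/2}\mu_{kr}.$$

*Proof:* Expand $f$ in sites, and call each product in $F_k$ a *path*. Each factor is a time average of a centered product of two Gaussian variables, its left and right *legs*.

By Wick's formula [15], a product of $N$ factors has expectation $T^{-N}\sum_\pi t_\pi$. Here $\pi$ ranges over the pairings of the $2N$ legs that never pair the two legs of one factor. The number $t_\pi$ counts the time tuples for which paired legs are the same variable.

A pairing arranges the factors in $c(\pi)$ cycles. One time in a cycle determines the others, so $t_\pi\le T^{c(\pi)}$. Going around each cycle shows that $t_\pi=0$ unless

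$$\sum_{\text{factors in the cycle}}\pm(\text{left lag}-\text{right lag})=0,\tag{8}$$

where the sign records the direction in which the factor is crossed. Wick's formula with all sites equal and $\nu$ time steps gives

$$\mu_N=2^N\sum_\pi\nu^{c(\pi)-N}.\tag{9}$$

Suppose that $\pi$ joins $h$ paths into one connected group with $c$ cycles. View (8) as $c$ equations in the $h(k-1)$ internal lags. A weighted sum of the equations eliminates all internal lags exactly when the product of weight and sign is constant along each path. By connectedness, one weight then determines all the others, and they have equal moduli. So there are two alternatives:

- (i) the system has rank $c$;
- (ii) it has rank $c-1$, and it is solvable only if $\sum_{\text{paths}}\pm(\text{initial lag}-\text{final lag})=0$, with signs determined by $\pi$.

The number of solutions with all internal lags in $I$ is at most $m^{h(k-1)-\text{rank}}$. The channels can be chosen in at most $2^{hk}$ ways.

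(a) Take $h=1$. For fixed channels, a pairing contributes at most $(m/T)^{k-c}/m$ under (i), and at most $(m/T)^{k-c}$ under (ii). Alternative (ii) contributes only when the two end lags agree. If the end channels differ, each channel has an odd number of legs and the mean is zero. Now sum using (9) and $m/T\le1/\nu$.

(b) Setting every lag equal to that of $x$ solves (8). So if the equations determine an internal lag, that lag lies outside $I$ and the pairing contributes nothing. Otherwise, prescribing that lag raises the rank by one and gains a factor $1/m$. There are fewer than $k$ positions to prescribe.

(c) The sum over connected pairings of $h$ paths is the $h$th cumulant. Centering therefore removes exactly the pairings that contain a group with $h=1$.

Consider a group with $h\ge2$, and sum the product of the $|f|$ values over its initial lags. Under (i), this sum is at most $m^{h/2}$. Under (ii), fix all but two initial lags. These two determine each other, so Cauchy–Schwarz bounds the sum by $m^{(h-2)/2}$. In both cases the group contributes at most

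$$2^{hk}m^{-h/2}(m/T)^{hk-c}.$$

Multiply over the groups and apply (9). ∎

Set

$$r=2\lceil\ell\rceil,\qquad r'=2\lceil\ell+\log D\rceil,\qquad K=\lceil\log_2D\rceil+3.$$

Both $Kr/\nu$ and $r'/\nu$ are $O(\varepsilon^2/\kappa)$, so they are small when $c_0$ is small. We record two basic estimates.

*The norm of $W$.* Partition the lags into consecutive blocks of length $\lceil D\rceil$, indexed by $\mathbb Z$. Let $J'$ consist of the sites in any two blocks, and let $W_{J'}$ be the matrix of the form $W$ on these sites. Lemma 3(a) gives $\mathbb E\operatorname{tr}W_{J'}^{r'}\le2m\mu_{r'}$. So $\|W_{J'}\|$ has $(r')$-norm $O(\sqrt{r'/\nu})$.

By Lemma 2, the part of any unit $f\in\mathcal V$ in block $i$ has norm $O(\exp(-|i|/3))$. Summing over pairs of blocks gives

$$\big\|\,\|W\|\,\big\|_{(r')}\lesssim\varepsilon/\sqrt\kappa.\tag{10}$$

*The linear term.* For a unit $f\in\mathcal V_0$, the variable $W(f,e)=T^{-1}\sum_t f_te_t$ is an average of martingale differences and has variance $1/T$. It is also a centered Gaussian quadratic form, so it can be written as $\sum_i\lambda_i(G_i^2-1)$ with independent standard Gaussians $G_i$. The covariance matrix of $(f_t)_{t=1}^T$ has norm at most $\|f\|_1^2$, and that of $(e_t)_{t=1}^T$ is the identity. Therefore

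$$2\sum_i\lambda_i^2=1/T,\qquad\max_i|\lambda_i|\le\sqrt m/T.\tag{11}$$

We have $\log\mathbb E\exp(x(G_i^2-1))\le x^2/(1-2|x|)$ for $|x|<1/2$. The usual Chernoff argument [16, Sec. 2.4] gives

$$\mathbb P\Big(|W(f,e)|>\sqrt{2\ell/T}+2\sqrt m\,\ell/T\Big)\le\delta/2,\qquad\|W(f,e)\|_{(r)}\lesssim\sqrt{\ell/T}.\tag{12}$$

**Computing the Bias:** From now on take $J'=J$. Let

$$\psi_K=\sum_{k=1}^K(-WP_0)^{k-1}We,\qquad\text{so that}\qquad\langle f,\psi_K\rangle=\sum_{k=1}^K(-1)^{k-1}F_k(f,e).$$

**Lemma 4:** There is a deterministic $\gamma'$ with $|\gamma'-\gamma|\lesssim\varepsilon\gamma+1/T$ such that, for every unit $f\in\mathcal V_0$,

$$\|\langle f,\psi_K-We-\gamma'Qe\rangle\|_{(r)}\lesssim\varepsilon\sqrt{\ell/T}.$$

*Proof:* We use repeatedly that $\kappa D/T^2\lesssim1/T\lesssim\sqrt{\kappa D}\,\ell/T\lesssim\varepsilon\sqrt{\ell/T}$.

*Step 1: fluctuations.* Expand $e$ in sites. By Lemma 3(c) and (7), the centered terms with $k\ge2$ have total $(r)$-norm at most

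$$\|e\|_1m^{-1/2}\sum_{k=2}^K(Ckr/\nu)^{k/2}\lesssim\sqrt{\kappa D}\,\ell/T.$$

*Step 2: reduction of the means.* We have $M_k(f,e)=\sum_{x,x'}f(x)e(x')M_k(x,x')$. By Lemma 3(a), the terms with $x\ne x'$ contribute in total at most

$$\|f\|_1\|e\|_1\sum_{k=2}^K\mu_k/m\lesssim\sqrt{\kappa D}/T.$$

In Case A, $f$ and $e$ have disjoint supports, and the lemma follows with $\gamma'=0$.

In Case B, the diagonal terms remain, at sites $x=(j,i)$ with $j\le0$. For these sites $M_2(x,x)=|J|/T$. So the diagonal contribution for $k=2$ is $(|J|/T)\langle f,e\rangle=0$.

Let $o_i=(0,i)$. By stationarity, moving $x$ by one lag is equivalent to shifting $J$ by one lag, which changes at most four sites. Lemma 3(b) gives

$$|M_k(x,x)-M_k(o_i,o_i)|\le4|j|k\mu_k/m.$$

By (7), $\sum_{k=3}^Kk\mu_k\lesssim\nu^{-2}$. By Lemma 2 and Cauchy–Schwarz, replacing $x$ with $o_i$ for all $k\ge3$ therefore costs $O(\kappa/(m\nu^2))=O(\kappa D/T^2)$.

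Since $\langle f,(I-Q)e\rangle=-\langle f,Qe\rangle$, what remains is $\gamma'\langle f,Qe\rangle$, where

$$\gamma'=\sum_{k=3}^K(-1)^{k-1}\Gamma_k,\qquad\Gamma_k=M_k(o_1,o_1)-M_k(o_2,o_2).$$

*Step 3: evaluation of $\gamma'$.* Exchanging the channels shows that the terms whose internal lags are all at most $p_2$ cancel in $\Gamma_k$, pairing by pairing. Every surviving term uses one of the other $p_1-p_2$ sites. By Lemma 3(b),

$$\sum_{k=5}^K|\Gamma_k|\lesssim E:=(p_1-p_2)\nu^{-5/2}/m.$$

Now let $k\in\{3,4\}$. For a pairing with $c$ cycles, the proof of Lemma 3(b) shows that $O((p_1-p_2)m^{k-c-1})$ surviving tuples of sites satisfy (8). For each such tuple with compatible channels, $t_\pi=T^c(1+O(m/T))$. At a cost of $O(E)$, we may thus replace these $t_\pi$ by $T^c$ and discard the pairings with $k=4$, $c=1$.

Pairings of type (i) contribute $O(m/T^2)$. In a pairing of type (ii), the signs are constant on each cycle, so every pair joins a right leg to a left leg. Five pairings remain. With both ends at $o_i$ and internal lags $j_1,j_2,\dots$, their counts are as follows.

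| $k$ | Cycles | Constraint on the internal sites | Count |
|---|---|---|---|
| 3 | $(123)$ | none | $(p_1+p_2)^2$ |
| 3 | $(132)$ | both in channel $i$ | $p_i^2$ |
| 4 | $(12)(34)$ | $x_2=o_i$, which is impossible | $0$ |
| 4 | $(14)(23)$ | $x_1=x_3$ | $(p_1+p_2)^2$ |
| 4 | $(13)(24)$ | all in channel $i$, and $j_2=j_1+j_3$ | $p_i(p_i-1)/2$ |

Each counted tuple has weight $T^{-2}$. Hence

$$\gamma'=\frac{p_1^2-p_2^2}{2T^2}+O(E+D/T^2).$$

Finally, $p_1^2-p_2^2=\bar n_\alpha^2-\bar n_\beta^2+O(\kappa D)$ and $(p_1-p_2)D\le\bar n_\alpha^2-\bar n_\beta^2+2\kappa D$. The latter gives $E\lesssim\varepsilon\gamma+1/T$, which completes the proof. ∎

**Bounding the Stationary Error:** Identify $\mathcal K$ with $\mathbb R^{\bar n}$ through the orthonormal basis $\Sigma^{-1/2}\mathbf z_0^\circ$. In Case B, (6) gives $\sigma_\eta Qe=\tilde\eta_0$, and in Case A we have $\gamma=0$. Therefore

$$PWe=\Omega^{-1/2}\mathbf g,\qquad\gamma PQe=\gamma\,\Omega^{-1/2}\mathbf d.\tag{13}$$

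For a random element $X$ and a fixed linear map $\mathbf B$ vanishing on $\mathcal V_0^\perp$, the singular value decomposition and Minkowski's inequality give

$$\big\|\,\|\mathbf BX\|\,\big\|_{(r)}\le\|\mathbf B\|_F\sup_{f\in\mathcal V_0,\ \|f\|=1}\|\langle f,X\rangle\|_{(r)}.$$

Apply this to $P-P_0$ and to $\mathbf B=\mathbf R\Omega^{1/2}P$. By (10), (12), Lemmas 2 and 4, and Markov's inequality, each of the following fails with probability at most $\delta/12$:

$$\begin{aligned}\|W\|&\lesssim\varepsilon/\sqrt\kappa,\\ \|(P-P_0)\psi_K\|&\lesssim\sqrt{n\ell/T}+\gamma,\\ \|\mathbf B(\psi_K-We-\gamma'Qe)\|&\lesssim\|\mathbf B\|_F\,\varepsilon\sqrt{\ell/T}.\end{aligned}\tag{14}$$

Work on these events, with $c_0$ small enough that $\|W\|\le1/2$. Put $\psi=(I+WP_0)^{-1}We$. By the choice of $K$,

$$\|\psi-\psi_K\|\le2\|W\|^{K+1}\lesssim\|W\|^2/D\lesssim\varepsilon\sqrt{\ell/T}.\tag{15}$$

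Let $\mathbf X$ have rows $\mathbf z_t^{\circ\top}\Sigma^{-1/2}$, let $\mathbf e=[e_1,\dots,e_T]^\top$, and put $\Delta^\circ=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf e$. The eigenvalues of $\mathbf X^\top\mathbf X/T$ lie in $[1/2,3/2]$.

The normal equations read $\Delta^\circ=PW(e-\Delta^\circ)$, whereas $P\psi=PW(e-P_0\psi)$. Subtracting,

$$\Delta^\circ-P\psi=PW(P_0-P)\psi-PW(\Delta^\circ-P\psi).$$

Since $n\le\kappa$, it follows that

$$\|\Delta^\circ-P\psi\|\le2\|W\|\,\|(P-P_0)\psi\|\lesssim\varepsilon\big(\sqrt{\ell/T}+\gamma\big).\tag{16}$$

The rows of $\mathbf X$ are predictable. By [17, Theorem 1], with probability at least $1-\delta/12$,

$$\mathbf e^\top\mathbf X(TI+\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf e\le\log\det(I+\mathbf X^\top\mathbf X/T)+2\log(12/\delta).$$

Consequently,

$$\|\Delta^\circ\|\lesssim\sqrt{(\bar n+\ell)/T}.\tag{17}$$

**Restoring the Initial Condition:** Write $\tilde{\mathbf X}=\mathbf Z\Sigma^{-1/2}=\mathbf X-\mathbf H$. The matrix $\mathbf H$ depends only on $\{e_t:t\le t_0\}$ and $\{u_t:t<t_0\}$, so it is independent of $\mathbf e$.

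For a unit $f\in\mathcal K$, the entry $(\mathbf Hf)_t$ is the sum of two expressions of the form

$$\sum_{k\ge0}h_{t-1+k}\,\zeta_k,$$

one for each filter in (5). Here $h_i$ is the coefficient of that filter at lag $\bar m+i$. The variable $\zeta_k$ is the corresponding normalized noise at time $t_0-k$, with $\zeta_0=0$ for the input.

By (5), $\sum_{i\ge0}h_iz^i$ is a polynomial of degree at most $n$ divided by $a(z)$. Lemma 1 gives $\sum_iq^{2i}h_i^2\lesssim1$ for $q=1+1/(2\kappa)$. Writing $h_{t-1+k}=q^{-(t-1)}(q^{t-1+k}h_{t-1+k})q^{-k}$ and using Parseval's identity,

$$\|\mathbf H\|\lesssim\sum_{\text{two filters}}\ \sup_{|z|=1}\Big|\sum_{k\ge0}q^{-k}\zeta_kz^k\Big|.$$

Split each series into blocks of $\lceil\kappa\rceil$ terms. By Bernstein's inequality for polynomials, the supremum of a block is at most twice its maximum over $8\lceil\kappa\rceil$ equally spaced points. At each point, block $i$ is a complex-valued Gaussian with standard deviation $O(\sqrt\kappa\exp(-i/3))$. So $\|\mathbf H\|$ has $(r')$-norm $O(\sqrt{\kappa r'})$.

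Given $\mathbf H$, the projection of $\mathbf e$ onto its column space is a standard Gaussian vector of dimension at most $\bar n$. Thus, outside two further events of probability $\delta/12$ each,

$$\|\mathbf H\|\lesssim\varepsilon\sqrt{T/D},\qquad\|\mathbf H^\top\mathbf e\|\lesssim\|\mathbf H\|\sqrt{\bar n+\ell}.$$

For small $c_0$, the singular values of $\tilde{\mathbf X}$ then lie in $[\sqrt T/2,2\sqrt T]$. In particular, $\hat\theta$ exists. Put $\Delta=\Omega^{-1/2}(\hat\theta-\theta)$. The two sets of normal equations give

$$\tilde{\mathbf X}^\top\tilde{\mathbf X}(\Delta-\Delta^\circ)=-\mathbf H^\top(\mathbf e-\mathbf X\Delta^\circ)+\tilde{\mathbf X}^\top\mathbf H\Delta^\circ.$$

By (17),

$$\|\Delta-\Delta^\circ\|\lesssim\|\mathbf H\|\sqrt{\bar n+\ell}\,/T\lesssim\varepsilon\sqrt{\ell/T}.\tag{18}$$

The six exceptional events have total probability at most $\delta/2$. Outside them, (13)–(16), (18) and the bound on $|\gamma'-\gamma|$ give (2). Likewise, (17), (18) and Proposition 1 give (4).

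Finally, $\mathbf v^\top\mathbf g=\sqrt{\mathbf v^\top\Omega\mathbf v}\;W(f,e)$ for a unit $f\in\mathcal K$. Combining (2) for $\mathbf R=\mathbf v^\top$ with (12) proves (3). ∎

## V. Growing-order Case

We now fix the system and let the fitted orders depend on $T$. The next result shows that both terms in Theorem 1 are attained for every system with an input.

**Theorem 2 (Sharp Threshold — Growing Orders):** Suppose Assumption 1 holds, $n_\beta\ge1$ and $\bar n\log\bar n=o(T)$. Then

$$\frac{\sqrt T\,\mathbf v_T^\top(\hat\theta-\theta)}{\sqrt{\mathbf v_T^\top\Omega\mathbf v_T}}\Rightarrow\mathcal N(0,1)\tag{19}$$

holds for every deterministic sequence $\mathbf v_T\neq0$ if and only if

$$(\bar n_\alpha^2-\bar n_\beta^2)_+=o(T^{3/2}).\tag{20}$$

Moreover, if $\sqrt T\gamma\to\infty$, then in probability

$$\frac{\hat\beta_{n_\beta}-\beta_{n_\beta}}{\gamma\,\beta_{n_\beta}}\to S_0=\frac1{2\pi}\int_0^{2\pi}\frac{\sigma_\eta^2\,d\omega}{\sigma_\eta^2+\sigma_u^2|b(\exp(i\omega))|^2}>0.\tag{21}$$

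*Proof:* Let $G_T=\sqrt T\,\mathbf v_T^\top\mathbf g/\sqrt{\mathbf v_T^\top\Omega\mathbf v_T}$. By (11), it is a weighted sum of independent centered chi-square variables, with variance one and weights at most $\sqrt{m/T}\to0$ in modulus. Lyapunov's theorem gives $G_T\Rightarrow\mathcal N(0,1)$.

For each fixed $\delta$ we have $\varepsilon\to0$. By (2), the left side of (19) equals

$$G_T+\sqrt T\gamma\,\frac{\mathbf v_T^\top\mathbf d}{\sqrt{\mathbf v_T^\top\Omega\mathbf v_T}}+o_{\mathbb P}(1+\sqrt T\gamma).\tag{22}$$

Condition (20) says that $\sqrt T\gamma\to0$. It is sufficient because the fraction in (22) has modulus at most one.

If (20) fails, pass to a subsequence on which $\sqrt T\gamma$ tends to a limit in $(0,\infty]$. Along it, $\bar n_\alpha\to\infty$. Let $\mathbf v_T$ select $\beta_{n_\beta}$. Proposition 1 gives

$$\mathbf v_T^\top\mathbf d\to S_0\beta_{n_\beta}\ne0,\qquad\mathbf v_T^\top\Omega\mathbf v_T\le\Lambda^2.$$

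The deterministic term in (22) then stays away from zero and dominates the remainder, so (19) fails. If $\sqrt T\gamma\to\infty$, multiplying (22) by $\sqrt{\mathbf v_T^\top\Omega\mathbf v_T}/(\sqrt T\gamma)$ gives (21). ∎

With a fixed input order, the threshold is exactly $\bar n_\alpha=o(T^{3/4})$. With $\bar n_\beta\ge\bar n_\alpha$, the limit (19) holds throughout the range $\bar n\log\bar n=o(T)$.

## VI. Conclusions and Future Works

Over-parameterized OLS estimates each ARX coefficient at the classical rate, from a trajectory of length nearly linear in the fitted order, apart from one explicit bias. That bias comes from fitting more output lags than input lags. It is avoided by choosing $\bar n_\beta\ge\bar n_\alpha$.

Three questions are not addressed here: (i) non-Gaussian noise, for which the rotation $U$ no longer produces independent channels; (ii) systems with $\rho^\star\ge1$ or with feedback inputs; and (iii) orders proportional to $T$, where our bound on $\|W\|$ does not justify the Neumann series.

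## References

[1] Z. Du, Z. Liu, J. Weitze, and N. Ozay, "Sample complexity analysis and self-regularization in identification of over-parameterized ARX models," in *IEEE Conference on Decision and Control*, 2022.

[2] S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar, "Finite-time system identification and adaptive control in autoregressive exogenous systems," in *Learning for Dynamics and Control*, 2021.

[3] I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas, "A tutorial on the non-asymptotic theory of system identification," arXiv:2309.03873, 2023.

[4] O. K. Yüksel, M. Even, and N. Flammarion, "Long-context linear system identification," arXiv:2410.05690, 2024.

[5] Y. Jedra and A. Proutiere, "Finite-time identification of stable linear systems: Optimality of the least-squares estimator," in *IEEE Conference on Decision and Control*, 2020.

[6] Y. Zhou and S. Tu, "CLT-optimal parameter error bounds for linear system identification," arXiv:2604.21270, 2026.

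[7] R. A. González and C. R. Rojas, "A finite-sample deviation bound for stable autoregressive processes," in *Learning for Dynamics and Control*, 2020.

[8] K. N. Berk, "Consistent autoregressive spectral estimates," *The Annals of Statistics*, vol. 2, 1974.

[9] R. Lewis and G. C. Reinsel, "Prediction of multivariate time series by autoregressive model fitting," *Journal of Multivariate Analysis*, vol. 16, 1985.

[10] L. Ljung and B. Wahlberg, "Asymptotic properties of the least-squares method for estimating transfer functions and disturbance spectra," *Advances in Applied Probability*, vol. 24, 1992.

[11] A. Mikusheva and M. Sølvsten, "Linear regression with weak exogeneity," arXiv:2308.08958, 2023.

[12] P. Shaman and R. A. Stine, "The bias of autoregressive coefficient estimators," *Journal of the American Statistical Association*, vol. 83, 1988.

[13] W. Bryc, A. Dembo, and T. Jiang, "Spectral measure of large random Hankel, Markov and Toeplitz matrices," *The Annals of Probability*, vol. 34, 2006.

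[14] P. M. T. Broersen and H. E. Wensink, "On finite sample theory for autoregressive model order selection," *IEEE Transactions on Signal Processing*, vol. 41, 1993.

[15] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.
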